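# Orthogonalizing in polylogarithmic depth for the quantum DPP sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times r$ matrix $X$ of rank $r$ defines a projection determinantal point process (DPP), which selects $r$ rows with probability proportional to their squared determinant. Quantum samplers for this process usually orthogonalize $X$ into $O(nr)$ Givens rotations. Fanuel and Bardenet (2025) skip that step, at the price of an acceptance probability that can be exponentially small. We show that neither cost is necessary when $X$ has at most two nonzero entries per row, which covers the incidence matrices of all weighted, signed and magnetic graphs. Up to error $\epsilon$ and padding with zeros, $X(X^*X)^{-1/2}$ consists of columns of a product of polylogarithmically many layers of Givens rotations. This product has nearly linear size and is found in nearly linear classical time. The condition number and $1/\epsilon$ enter only through their logarithms. We deduce quantum circuits of polylogarithmic depth for the DPP and for the coherent superposition of spanning trees. With quantum access to a table of nearly linear size, we also encode the inverse and the heat kernel of any graph Laplacian in polylogarithmic time.

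***Keywords:*** Determinantal point processes, Givens rotations, graph Laplacians, quantum circuits.

## 1 Introduction

Let $X\in\mathbb C^{n\times r}$ have rank $r$. The projection DPP of $X$ is the law of the subset obtained by measuring the Slater determinant

$$
|X\rangle=\frac{1}{\sqrt{\det X^*X}}\sum_{|\mathtt C|=r}\det(X_{\mathtt C:})\,|\mathtt C\rangle \tag{1}
$$

in the computational basis of $n$ qubits. Its correlation kernel is the orthogonal projector $\Pi_X$ onto $\mathrm{range}(X)$. If $X$ is the edge-vertex incidence matrix of a connected graph with one column deleted, the outcome is a uniform spanning tree.

The usual way to prepare (1) starts with a QR decomposition, in $O(nr^2)$ operations. The orthonormal factor is then compiled into $O(nr)$ Givens rotations, in depth $O(n)$ (Jiang et al., 2018; Bardenet, Fanuel and Feller, 2024) or $O(r\log n)$ (Kerenidis and Prakash, 2022). Fanuel and Bardenet (2025) instead load the normalized columns $\mathsf X$ of $X$ and amplify the component (1). This takes depth $O(r\log n/\sqrt a)$, where $a=\det\mathsf X^*\mathsf X$ is exponentially small for some simple graphs. One could also apply singular value transformation (Gilyén et al., 2019) to $X$. The depth is then proportional to the condition number, which is of order $r$ for a path.

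For spanning trees, Hamoudi, Tanasa and Teganahally Sridhara (2026) prepare the superposition with positive amplitudes by quantum walks. They optimize the number of queries to the graph, and bound the running time by $\widetilde O(r^2)$ with a quantum-accessible memory.

### 1.1 Contributions

Call a matrix *2-sparse* if each of its rows has at most two nonzero entries. A *layer* is a unitary matrix that is a direct sum of blocks of size one or two, up to an ordering of the coordinates. A *Givens circuit* of width $N$ and depth $D$ is a product of $D$ layers of size $N\times N$.

**Theorem 1.1 (Shallow orthogonalization).** *Let $X\in\mathbb C^{n\times r}$ be 2-sparse of rank $r$. Let $\kappa\ge\|X\|/\sigma_{\min}(X)$ and $\epsilon\in(0,1/2)$ be given, and put $\ell=\lceil\log_2(n\kappa/\epsilon)\rceil$. A randomized classical algorithm outputs, in $n\ell^{O(1)}$ operations, a Givens circuit $Q$ of width $n\ell^{O(1)}$ and depth $\ell^{O(1)}$. With probability at least $1-1/n$,*

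$$
\left\|\,Q\begin{bmatrix}I_r\\0\end{bmatrix}-\begin{bmatrix}X(X^*X)^{-1/2}\\0\end{bmatrix}\right\|\le\epsilon .
$$

*If $X$ is real, $Q$ can be built from real plane rotations.*

For a graph with weights in $[1,U]$ one can take $\kappa=r\sqrt{2nU}$, so that $\ell=O(\log(nU/\epsilon))$ whatever the connectivity.

**A sampler of polylogarithmic depth.** The state (1) can be prepared with $n\ell^{O(1)}$ gates in depth $\ell^{O(1)}$ (Corollary 4.1). There is no rejection step, no determinant to estimate and no quantum-accessible memory. Ordinary spanning trees can already be sampled classically in nearly linear time (Anari et al., 2021). For them, the gain is in the preparation of the quantum state, and we claim no speedup in total work.

**Laplacian systems and diffusions.** Generic quantum algorithms pay polynomially in the condition number to invert a Laplacian $L$ (Harrow, Hassidim and Lloyd, 2009). They pay $\sqrt t$ to run a diffusion for time $t$ (Apers and Sarlette, 2019). After nearly linear preprocessing, we encode $L^{-1}$ with optimal normalization up to a constant, and $e^{-tL}$, at polylogarithmic cost (Corollary 4.4). Every graph Laplacian thus admits fast inversion in the sense of Tong et al. (2021), given quantum access to the preprocessed data. The closest result we know is the multilevel quantum preconditioner of Deiml and Peterseim (2024), for finite elements on Cartesian grids.

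**Method.** We alternate squaring and sparsification, as Peng and Spielman (2014) do to solve Laplacian systems; see Kyng et al. (2016) for the magnetic case. A fast solver does not directly give a unitary circuit, because embedding its steps in unitaries loses the product of their norms. Our main step is to connect the ranges of consecutive matrices by maps that have shallow circuits, norm $1+O(1/\ell)$, and are almost isometric on these ranges.

To build these maps we sparsify inside expanders, an idea of Spielman and Teng (2011). Splitting a 2-sparse matrix into expanders with one small singular value is used by Jiang et al. (2025) for generalized flows. Multiscale Givens circuits were known for certain translation-invariant lattices (Haegeman et al., 2018).

### 1.2 Notations

We write $\|A\|$ for the operator norm and $A^+$ for the pseudoinverse. If $A=\sum_i\sigma_iu_iv_i^*$ is a singular value decomposition with all $\sigma_i>0$, we set $\mathrm{pol}(A)=\sum_iu_iv_i^*$. Thus $\mathrm{pol}(X)=X(X^*X)^{-1/2}$. For matrices with the same number of columns,

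$$
A\approx_\delta B\quad\text{means}\quad e^{-\delta}\|Bx\|\le\|Ax\|\le e^{\delta}\|Bx\|\ \text{ for all }x .
$$

Classical costs count operations on real numbers, including elementary functions and random draws. All hidden constants and exponents are absolute. Since $\ell$ may be increased by a constant, we assume that it is large. In particular, every dimension below is at most $2^{2\ell}$. The main results that we borrow are stated in Appendix A.

## 2 Matrices with shallow Givens circuits

**Definition 2.1 (Shallow matrix).** A matrix $A$ is *shallow with scale* $\alpha$, where $1\le\alpha\le\ell^{O(1)}$, if $\|A\|\le\alpha$ and the following holds. For every integer $b\ge\ell$ we can construct, in $nb^{O(1)}$ operations, a Givens circuit of width $n\ell^{O(1)}$ and depth $b^{O(1)}$ with a specified submatrix within $2^{-b}$ of $A/\alpha$.

We call the columns and rows of this submatrix the inputs and outputs of the circuit. Each rule below may increase the hidden exponents, so we shall nest the rules only a bounded number of times.

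### 2.1 Loaders and elementary operations

**Lemma 2.2.**

1. *An explicit matrix with $n\ell^{O(1)}$ rows and columns, at most three nonzero entries per row, and norm at most $3$ is shallow.*
2. *Taking adjoints or submatrices, padding with zeros, and multiplying by a scalar of modulus at most one preserve shallowness and scale. The sum and the product of two shallow matrices are shallow.*
3. *A product of $\ell^{O(1)}$ shallow matrices of scale one, with common hidden exponents, is shallow with scale one.*

*Proof.* First let $A$ have at most one nonzero entry per row and columns of norm at most one. Append a private coordinate to each column to make it a unit vector. A binary tree of rotations, of logarithmic depth, maps the private coordinate to this unit vector. This is the parallel loader of Kerenidis and Prakash (2022). The columns have disjoint supports, so all loaders run simultaneously and $A$ has scale one.

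For a product, place the circuits on disjoint coordinates. Run the first, swap its outputs with the inputs of the second, run the second, and so on. Widths and errors add, depths add up to one layer per factor, and scales multiply. This proves item 3 and the claim on products. Scalar multiples are products with a multiple of $I$. Adjoints, submatrices and paddings are immediate.

For a sum, bring both matrices to a common scale $\alpha$ and run their circuits side by side. Rotations of angle $\pi/4$ between matching inputs and between matching outputs produce $(A+B)/(2\alpha)$.

Finally, a matrix as in item 1 is $3$ times a sum of three matrices of the kind considered first. ∎

### 2.2 Transforming singular values

**Lemma 2.3.** *Let $A$ be shallow.*

1. *If its nonzero singular values are at least $\ell^{-O(1)}$, then $A^+$ is shallow, and $\mathrm{pol}(A)$ is shallow with scale one.*
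2. *If $\|A\|\le1-\ell^{-O(1)}$, then $A$ is shallow with scale one.*

*Proof.* A diagonal unitary is a layer. Theorem A.1(a) therefore applies a polynomial of degree $d$ to a submatrix of a Givens circuit, while doubling the width and multiplying the depth by $O(d)$.

Let $\alpha$ be the scale of $A$. Apply the three polynomials of Theorem A.1(c) to $A/\alpha$, with a small enough $\gamma=\ell^{-O(1)}$ and $\eta=2^{-b-2}$. Their degrees are $b^{O(1)}$. They approximate $\mathrm{pol}(A)$, $\frac{\gamma\alpha}{2}(A^+)^*$ and $A$, respectively. By Theorem A.1(b), it suffices to start from a circuit for $A/\alpha$ with error $2^{-O(b)}$. ∎

## 3 Orthogonalizing an ill-conditioned matrix

Lemma 2.3 settles the well-conditioned case. We now reduce the general case to it. We assume $r\ge2$, since one loader suffices for $r=1$. With $c$ the constant of Theorem A.3, fix

$$
\delta=\frac1{100\ell},\qquad \phi=\frac{c}{(2\ell)^3},\qquad \beta=\frac{\phi^2}{25},\qquad \mu=2^{-10\ell}.
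$$

The constructions are randomized. Their failure probabilities are added up in Section 3.3.

**Definition 3.1 (Transfer).** A *transfer* from $Y$ to $X$ is a shallow matrix $T$ such that

$$
\|T\|\le e^{\delta},\qquad T\,\mathrm{range}(Y)=\mathrm{range}(X),\qquad \|Ty\|\ge e^{-\delta}\|y\|\ \text{ for } y\in\mathrm{range}(Y).
$$

The upper bound must hold on the whole space, and not only on $\mathrm{range}(Y)$. This is what allows us to compose $O(\ell)$ transfers at scale one.

### 3.1 A squaring step

The first step nearly doubles the small eigenvalues of $X^*X$.

**Lemma 3.2 (Squaring).** *Let $X$ be 2-sparse of full column rank, with $n\ell^{O(1)}$ rows and $L=X^*X\preceq I$. In $n\ell^{O(1)}$ operations we can find a 2-sparse matrix $Y\approx_\delta(2L-L^2)^{1/2}$ and a transfer from $Y$ to $X$.*

*Proof.* Assign to each row of $X$ two distinct columns that contain its support. For each column $v$, create a block of coordinates: one for each row assigned to $v$, and one extra coordinate. Let $a_v$ be the unit vector of this block with entries $X_{ev}$ and extra entry $(1-\|X_{:v}\|^2)^{1/2}$.

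Let $C$ copy each coordinate $y_e$ into its two blocks and put zeros in the extra coordinates. Define

$$
W=\bigoplus_va_v,\qquad P=I-WW^*,\qquad S=PC .
$$

Since $C^*C=2I$ and $C^*W=X$, we have

$$
S^*S=2I-XX^* . \tag{2}
$$

The singular values of $S$ thus lie in $[1,\sqrt2]$. Moreover, $S$ is shallow by Lemma 2.2.

Next we replace $P$ by a 2-sparse matrix. Consider a block of size $d$ with unit vector $a$. Draw $i$ uniformly in the block, and independently draw $j$ with probability $|a_j|^2$. Put

$$
z=\sqrt d\;\frac{\bar a_je_i-\bar a_ie_j}{\sqrt{|a_i|^2+|a_j|^2}} .
$$

Then $z^*a=0$ and $\|z\|^2\le d$. Also,

$$
\mathbb E\,zz^*=\sum_{i<j}(\bar a_je_i-\bar a_ie_j)(\bar a_je_i-\bar a_ie_j)^*=I-aa^* .
$$

By Theorem A.2, $O(d\ell/\delta^2)$ rescaled independent rows $z^*$ form a matrix $Z_v\approx_\delta I-a_va_v^*$. Let $Z=\bigoplus_vZ_v$, so that $Z\approx_\delta P$, and set $Y=ZCX$.

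Consider a row of $Y$ in block $v$. If it involves the extra coordinate, it is a multiple of a row of $X$. Otherwise it combines two rows assigned to $v$, and its entry in column $v$ vanishes because $z^*a_v=0$. In both cases it has at most two nonzero entries. Furthermore, $Y\approx_\delta SX$, and $(SX)^*SX=2L-L^2$ by (2).

The transfer is $T=\mathrm{pol}(S)^*Z^+$. The nonzero singular values of $Z$ lie in $[e^{-\delta},e^\delta]$, so $T$ is shallow and $\|T\|\le e^\delta$. Since $Z^+Z=P$,

$$
TY=\mathrm{pol}(S)^*SX=(2I-XX^*)^{1/2}X=X(2I-L)^{1/2}.
$$

This matrix has the same range as $X$, and $\|TYx\|=\|SXx\|\ge e^{-\delta}\|Yx\|$. ∎

### 3.2 A sparsification step

Squaring multiplies the number of rows by $O(\ell^3)$, so we must discard rows before repeating it. The transfer then has to reconstruct the discarded coordinates, which amounts to solving a linear system. We sparsify inside expanders to make that system easy.

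**Lemma 3.3 (At most one small singular value).** *Consider a connected loopless multigraph with degrees $d_v$ and conductance at least $\phi$. Let $F$ be an edge-by-vertex matrix with*

$$
1\le\sqrt{d_v}\,|F_{ev}|\le1+\phi/50
$$

*when $v$ is an endpoint of $e$, and $F_{ev}=0$ otherwise. Then $\|F\|\le2$, and at most one eigenvalue of $F^*F$ is smaller than $\beta$.*

*Proof.* The norm of a 2-sparse matrix is at most $\sqrt2$ times its largest column norm. Hence $\|F\|\le2$. For the same reason, $\|F-F_0\|\le\sqrt2\,\phi/50$, where $F_0$ has the phases of $F$ and moduli $1/\sqrt{d_v}$.

Put $p_v=d_v/\sum_ud_u$. For a unit vector $z$, the triangle inequality and Cheeger's inequality give

$$
\|F_0z\|^2\ge\sum_{e=\{u,v\}}\left(\frac{|z_u|}{\sqrt{d_u}}-\frac{|z_v|}{\sqrt{d_v}}\right)^2\ge\frac{\phi^2}{2}\Big(1-\Big(\sum_v\sqrt{p_v}\,|z_v|\Big)^2\Big).
$$

Let $x,y$ be orthonormal, and let $z$ be uniform on the unit sphere of their complex span. Then $|z_v|^2$ is uniform on $[0,|x_v|^2+|y_v|^2]$. By Cauchy–Schwarz,

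$$
\mathbb E\sum_v\sqrt{p_v}\,|z_v|=\frac23\sum_v\sqrt{p_v(|x_v|^2+|y_v|^2)}\le\frac{2\sqrt2}{3}.
$$

Every two-dimensional subspace therefore contains a unit vector with $\|F_0z\|\ge\phi/\sqrt{18}$, and hence with $\|Fz\|\ge\phi/5$. The min-max principle concludes the proof. ∎

The exceptional direction is repaired by one additional column.

**Lemma 3.4 (Sparsifying one piece).** *Let $F$ be 2-sparse with $k$ columns. Assume that $\|F\|\le2$ and that at most one eigenvalue of $F^*F$ is below $\beta$. Put $\widetilde F=\begin{bmatrix}F\\ \mu I\end{bmatrix}$. In $\ell^{O(1)}$ operations per row of $\widetilde F$, we can find*

1. *a matrix $M=[\,I_k\ \ f\,]$ such that the nonzero singular values of $\widetilde FM$ lie in $[\sqrt\beta/2,\sqrt6]$;*
2. *a matrix $F'\approx_{\delta/2}\widetilde F$ made of $O(k\ell^9)$ rescaled rows of $\widetilde F$.*

*Proof.* Let $G=\widetilde F^*\widetilde F$, so that $\mu^2I\preceq G\preceq5I$. Take a standard complex Gaussian vector $g$. Let $f$ be the multiple of $(I-G/10)^tg$ with $f^*Gf=1$, where $t$ is a large constant times $\ell/\beta$. We claim that

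$$
G^{-1}\preceq\frac4\beta(I+ff^*)=\frac4\beta MM^* . \tag{3}
$$

Let $\nu$ be the smallest eigenvalue of $G$, with unit eigenvector $u$. If $\nu\ge\beta/2$, the claim is clear.

Otherwise, each iteration shrinks the component orthogonal to $u$, relative to the component along $u$, by a factor of at most $1-\beta/20$. Initially $|u^*g|\ge2^{-20\ell}\|g\|$, except with probability at most $k2^{-40\ell}$. Since $\nu\ge\mu^2$, our choice of $t$ gives

$$
f=\zeta u+h,\qquad h\perp u,\qquad h^*Gh\le\nu|\zeta|^2 .
$$

As $\nu|\zeta|^2+h^*Gh=1$, we get $\nu|\zeta|^2\ge1/2$ and $\|h\|^2\le1/(2\beta)$. Therefore

$$
G^{-1}\preceq\frac{uu^*}{\nu}+\frac I\beta\preceq2(f-h)(f-h)^*+\frac I\beta\preceq4ff^*+\frac3\beta I,
$$

which proves (3).

It follows that $\widetilde FMM^*\widetilde F^*\succeq\frac\beta4\Pi_{\widetilde F}$. Since also $\|\widetilde FM\|^2\le5+1$, item 1 holds.

For item 2, draw a row $e$ with probability $p_e=\|(\widetilde FM)_{e:}\|^2/\|\widetilde FM\|_{\mathrm F}^2$, and set $z^*=\widetilde F_{e:}/\sqrt{p_e}$. Then $\mathbb Ezz^*=G$. By (3),

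$$
z^*G^{-1}z\le\frac4\beta\|\widetilde FM\|_{\mathrm F}^2\le\frac{24k}{\beta}.
$$

Theorem A.2 applies with $O(k\ell/(\beta\delta^2))=O(k\ell^9)$ samples. ∎

**Proposition 3.5 (Sparsification with a transfer).** *Let $Y$ be 2-sparse with $n\ell^{O(1)}$ rows, $r$ columns, and $r$ singular values in $[2^{-2\ell},2]$. In $n\ell^{O(1)}$ operations we can find a 2-sparse matrix $Y'\approx_\delta Y$ with at most $n\ell^{30}$ rows, and a transfer from $Y'$ to $Y$.*

The exponent $30$ does not depend on the number of rows of $Y$. Sizes therefore stay bounded when we iterate.

*Proof.* Let $E$ collect the entries of $Y$ of modulus less than $2^{-20\ell}$. Then $\|E\|\le2^{-8\ell}\mu$.

*Splitting into pieces.* We partition the nonzero rows of $Y-E$. Rows with a single nonzero entry are grouped by column, and each group is a piece.

A row with nonzero entries in columns $u<v$ is viewed as an edge between a left copy of $u$ and a right copy of $v$. Its *class* is the pair $(s,s')$ obtained by rounding the two moduli down to powers of $1+\phi/50$. There are $O(\ell^8)$ classes.

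In each class, as long as more than $n\ell^{12}$ edges remain, apply Theorem A.3. The subgraphs it returns become pieces, and their edges are removed. This stops after at most $2\ell$ rounds. Each remaining edge is a piece by itself, of conductance one. The pieces have $O(n\ell^{20})$ vertices in total.

The rows of piece $i$ factor as $F_i\Gamma_i$. For a one-column piece, we take $F_i$ to be a unit vector. For a graph piece, $\Gamma_i$ has one row per vertex. This row is $s\sqrt d\,e_u^\top$ for a left copy of $u$ of degree $d$, and $s'\sqrt d\,e_u^\top$ for a right copy. Then $F_i$ satisfies the hypothesis of Lemma 3.3.

Let $F$ be the direct sum of the $F_i$, with its rows placed as in $Y$ and zero rows elsewhere. Let $\Gamma$ stack the $\Gamma_i$. Then

$$
Y=F\Gamma+E .
$$

The columns of $\Gamma$ have disjoint supports and are no longer than those of $Y$, so $\|\Gamma\|\le2$.

*The transfer.* Apply Lemma 3.4 to each piece. Let $\widetilde F$, $F'$ and $M$ be the resulting direct sums, and set

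$$
Y'=\begin{bmatrix}F'\Gamma\\ \mu I_r\end{bmatrix},\qquad T_1=FM(F'M)^+,\qquad T=\begin{bmatrix}T_1& E/\mu\end{bmatrix}.
$$

The matrix $Y'$ is 2-sparse with $O(n\ell^{29})$ rows. The matrices $FM$, $F'M$ and $E/\mu$ satisfy Lemma 2.2(1). The nonzero singular values of $F'M$ are at least $e^{-\delta/2}\sqrt\beta/2$. Hence $T$ is shallow.

Since $F'$ is injective, $\ker(F'M)=\ker M$, and so $T_1F'M=FM$. Since $M$ is onto, $T_1F'=F$. Thus

$$
TY'=F\Gamma+E=Y. \tag{4}
$$

*The norms.* The matrix $T_1$ vanishes on $\mathrm{range}(F')^\perp$, and

$$
\|T_1F'x\|=\|Fx\|\le\|\widetilde Fx\|\le e^{\delta/2}\|F'x\| .
$$

Therefore $\|T\|\le e^{\delta/2}+2^{-8\ell}\le e^\delta$. By (4), this gives $\|Yx\|\le e^\delta\|Y'x\|$. In the other direction, $\|x\|\le2^{2\ell}\|Yx\|$ gives

$$
\|Y'x\|\le e^{\delta/2}\big(\|F\Gamma x\|+2\mu\|x\|\big)+\mu\|x\|\le e^{\delta/2}\big(\|Yx\|+4\mu\|x\|\big)\le e^\delta\|Yx\| .
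$$

Together with (4), these inequalities show that $Y'\approx_\delta Y$ and that $T$ is a transfer. ∎

### 3.3 An orthogonalization algorithm

> **Algorithm 1.** A shallow orthonormal basis of $\mathrm{range}(X)$.
>
> **Require:** $X$, $\kappa$ and $\epsilon$ as in Theorem 1.1.
>
> 1. Set $X_0\leftarrow X/\|X\|_{\mathrm F}$ and $K\leftarrow7\ell$.
> 2. For $k=0,\dots,K-1$:  *♯ Cost per round: $n\ell^{O(1)}$.*
>    - Apply Lemma 3.2 to $X_k$, obtaining $Y_k$ and a transfer $T_{2k}$.
>    - Apply Proposition 3.5 to $Y_k$, obtaining $Y_k'$ and a transfer $T_{2k+1}$.
>    - Set $X_{k+1}\leftarrow e^{-2\delta}Y_k'$.
> 3. Let $A=(e^{-2\delta}T_0)\cdots(e^{-2\delta}T_{2K-1})X_K$.  *♯ Stored only as a circuit.*
>
> **Ensure:** a circuit for $J=\mathrm{pol}(A)$.

**Proposition 3.6.** *The columns of $J$ form an orthonormal basis of $\mathrm{range}(X)$. Both $J$ and $\Pi_X=JJ^*$ are shallow with scale one.*

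*Proof.* Let $L_k=X_k^*X_k$, with smallest eigenvalue $\gamma_k$. We have $L_0\preceq I$ and $\gamma_0\ge1/(r\kappa^2)\ge2^{-2\ell}$. Inductively,

$$
e^{-8\delta}(2L_k-L_k^2)\preceq L_{k+1}\preceq2L_k-L_k^2\preceq I .
$$

Hence $\gamma_{k+1}\ge\min(\frac54\gamma_k,\frac12)$. Both steps therefore apply at every round. Since $(5/4)^7>4$, we reach $\gamma_K\ge1/2$.

Each $e^{-2\delta}T_j$ has norm at most $e^{-\delta}$, so it has scale one by Lemma 2.3(2). Its circuit is built from the explicit sparse matrices of its own round and uses no other transfer. As every $X_k$ has at most $n\ell^{30}$ rows, the hidden exponents are uniform in $j$. By Lemma 2.2, $A$ is shallow.

Definition 3.1 gives $\mathrm{range}(A)=\mathrm{range}(X)$ and

$$
\sigma_{\min}(A)\ge e^{-6K\delta}/\sqrt2>1/3 .
$$

We conclude with Lemma 2.3(1) and Lemma 2.2(3). ∎

It remains to pass from this basis to the canonical one.

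*Proof of Theorem 1.1.* Normalize $\|X\|_{\mathrm F}=1$, so that the singular values of $X$ lie in $[2^{-\ell},1]$. For $j=0,\dots,\ell$, let $\Pi_j$ be the projector onto the range of $\begin{bmatrix}X\\2^{-j}I\end{bmatrix}$. This matrix is 2-sparse, has at most $2n$ rows, and has condition number at most $\kappa$. By Proposition 3.6, each $\Pi_j$ has scale one. The upper right $n\times r$ block $H$ of $\Pi_\ell\cdots\Pi_0$ is therefore shallow.

Let $Xv=\sigma u$ be a singular triple. On the plane spanned by $(u,0)$ and $(0,v)$, the matrix $\Pi_j$ projects onto the line at angle $\vartheta_j=\arctan(2^j\sigma)$ from $(0,v)$. With $\vartheta_{-1}=0$, we get

$$
Hv=\Big(\sin\vartheta_\ell\prod_{j=0}^{\ell}\cos(\vartheta_j-\vartheta_{j-1})\Big)u .
$$

The increments lie in $[0,\pi/4]$, where $\cos x\ge e^{-x}$, and their sum $\vartheta_\ell$ lies in $[\pi/4,\pi/2]$. The coefficient of $u$ is thus at least $e^{-\pi/2}/\sqrt2$. It follows that $\mathrm{pol}(H)=\mathrm{pol}(X)$, and this matrix has scale one by Lemma 2.3.

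Take a circuit for it with error $\eta=\epsilon^2/8$. Move its inputs and outputs to the first positions. This adds four layers, since a permutation is a product of two involutions. By unitarity, the remaining rows of the first $r$ columns form a matrix of norm at most $\sqrt{2\eta}$. The total error is at most $\eta+\sqrt{2\eta}\le\epsilon$.

If $X$ is real, identify $\mathbb C^N$ with $\mathbb R^{2N}$. A unitary block is a real rotation between two diagonal unitaries, so each layer becomes three layers of plane rotations.

We finally bound the probability of failure. Theorem A.3 is called $O(\ell^{11})$ times, and each call fails with probability at most $1/(n\ell^{12})$. There are at most $2^{3\ell}$ other random steps, each failing with probability at most $2^{-10\ell}$. The sum is at most $1/n$. ∎

**Remark 3.7 (Limits of the theorem).** A column of a circuit of depth $D$ has at most $2^D$ nonzero entries. The example $X=(1,\dots,1)^\top$ thus requires depth $\Omega(\log n)$, as well as $\Omega(n)$ rotations.

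Allowing three nonzero entries per row would give a nearly linear time solver for all polynomially conditioned sparse systems; compare Kyng and Zhang (2017). Indeed, introducing partial sums as unknowns reduces any system to three entries per row, with a polynomial loss in the condition number. The block (5) below then solves its regularized normal equations.

## 4 Quantum circuits

### 4.1 Sampling the DPP

**Corollary 4.1 (A sampler of polylogarithmic depth).** *In the setting of Theorem 1.1, $n\ell^{O(1)}$ classical operations produce a circuit of one- and two-qubit gates on $n\ell^{O(1)}$ qubits, of depth $\ell^{O(1)}$. With probability at least $1-1/n$, it maps $|0\cdots0\rangle$ to within $\epsilon$ of $|X\rangle\otimes|0\cdots0\rangle$. Measuring its first $n$ qubits then samples the DPP of $X$ up to total variation $\epsilon$.*

As for the parallel loader, gates may act on any pair of qubits.

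*Proof.* Take $Q$ from Theorem 1.1 with error $\epsilon/r$, and let $N$ be its width. Identify $N$ qubits with the exterior algebra of $\mathbb C^N$ through the Jordan–Wigner representation. Occupy the first $r$ modes and apply the map induced by $Q$. The result is the exterior product of the first $r$ columns of $Q$.

The exterior product of the columns of $\mathrm{pol}(X)$ is (1). Replacing the columns one at a time and using Hadamard's inequality bounds the distance between the two states by $\epsilon$.

To implement a layer, permute the modes so that its pairs are adjacent, apply one- and two-qubit gates in parallel, and permute back. Any permutation of $N$ Jordan–Wigner modes has a circuit of depth $O(\log^2N)$ without ancillas (Constantinides et al., 2025). ∎

### 4.2 Example: spanning trees and forests

Let $B$ be the incidence matrix of a connected graph, with the column of a root deleted. Let $X=\mathrm{Diag}(w)^{1/2}B$ for positive edge weights $w$.

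**Corollary 4.2 (Coherent sample of spanning trees).** *The bounds of Corollary 4.1 also hold for the unit vector proportional to*

$$
\sum_{\mathtt C\ \text{spanning tree}}\ \prod_{e\in\mathtt C}\sqrt{w_e}\;|\mathtt C\rangle .
$$

*Proof.* This state differs from $|X\rangle$ by the signs $\det B_{\mathtt C:}$. The Leibniz expansion of this determinant has a single nonzero term, which matches each vertex with the edge to its parent.

Parents are found by the Euler tour technique (Tarjan and Vishkin, 1985). The parity of the matching is found by counting its cycles through pointer jumping. Both procedures use $O(n)$ processors and $O(\log n)$ rounds. Routing their memory accesses through sorting networks gives a Boolean circuit of size $n\ell^{O(1)}$ and depth $\ell^{O(1)}$. We compute the sign reversibly, apply it, and uncompute. ∎

**Example 4.3 (Barbell and magnetic graphs).** For two cliques of $k$ nodes joined by a path of $k$ nodes, Fanuel and Bardenet (2025) find $a=\Theta(k^{-3}2^{-k})$. Their amplified circuit thus has exponential depth. Corollary 4.1 gives depth $(\log(k/\epsilon))^{O(1)}$.

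For a magnetic graph, $X$ has a row $\sqrt{w_{uv}}\,(e_u-e^{\mathrm i\vartheta_{uv}}e_v)^\top$ for each edge and a row $\sqrt q\,e_v^\top$ for each node, with $q>0$. Its DPP is the law of the multi-type spanning forests used by Fanuel and Bardenet (2022). Their cycle-popping sampler is exact under a condition on the phases around cycles. Corollary 4.1 needs no such condition.

### 4.3 Laplacian systems and diffusions

A Givens circuit of width $N$ can also act on the amplitudes of $\lceil\log_2N\rceil$ qubits. For this we assume that a classical table can be read in superposition. The matrices $L=X^*X$ with $X$ 2-sparse include all Hermitian diagonally dominant matrices with nonnegative diagonal, and all normalized Laplacians.

**Corollary 4.4 (Fast inversion and fast-forwarding).** *Let $X\in\mathbb C^{n\times r}$ be 2-sparse, with $r\le n$ and $L=X^*X$. Consider either of the following matrices:*

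1. *$\frac\lambda2L^{-1}$, for a given $0<\lambda\le\lambda_{\min}(L)$, with $\kappa^2=\|L\|/\lambda$;*
2. *$e^{-tL}$, for a given $t>0$, with $\kappa^2=1+t\|L\|$. Here $L$ may be singular.*

*Let $\ell=\lceil\log_2(n\kappa/\epsilon)\rceil$. In $n\ell^{O(1)}$ classical operations we can build a table with the following property, with probability at least $1-1/n$. A quantum circuit of $\ell^{O(1)}$ gates and table look-ups has a block within $\epsilon$ of the chosen matrix.*

*Proof.* For $\lambda>0$, let $\Pi$ project onto the range of $\begin{bmatrix}X\\\sqrt\lambda I\end{bmatrix}$. For the values of $\lambda$ used here, this matrix has condition number at most $\kappa$. Hence $\Pi$ has scale one by Proposition 3.6. Its lower right block is

$$
R=\lambda(L+\lambda I)^{-1}. \tag{5}
$$

In case 1, we have $I-R\succeq I/2$. The matrix $\frac12R(I-R)^{-1}=\frac\lambda2L^{-1}$ is therefore shallow. Its norm is at most $1/2$, so it has scale one by Lemma 2.3.

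In case 2, take the polynomial $q_d$ of Theorem A.4 with $d=O(\ell)$, and set $\lambda=d/t$. Then $q_d(R)$ is within $\eta=O(d2^{-d})$ of $e^{-tL}$. We have $R=A^*A$, where $A$ consists of the last $r$ columns of $\Pi$. Apply Theorem A.1 to $A$ and the even polynomial $q_d(x^2)/(1+\eta)$.

In both cases we obtain a Givens circuit of depth $\ell^{O(1)}$, whose width we pad to a power of two. For each layer, tabulate a permutation making its pairs consecutive, the inverse permutation, and the angles of its blocks to $O(\ell)$ bits. Two look-ups apply the permutation in place. A further look-up controls a gate on the last qubit, after which all look-ups are undone. ∎

Suppose that $\lambda$ is within a constant factor of $\lambda_{\min}(L)$. Amplitude amplification then turns a state proportional to $y$ into one proportional to $L^{-1}y$ with $O(\|L^{-1}\|\,\|y\|/\|L^{-1}y\|)$ repetitions. This factor is constant when $y$ has constant weight on eigenvalues of order $\lambda_{\min}(L)$, but it can be large for other right-hand sides.

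## 5 Conclusion

Every matrix with two nonzero entries per row can be orthogonalized by a Givens circuit of polylogarithmic depth, found in nearly linear time. For the DPPs attached to graphs, this removes both the QR preprocessing and the rejection step from the quantum sampler.

The result is asymptotic. We have not optimized the exponents, which are far too large for present hardware, and we report no experiments. It would be useful to know whether depth $O(\ell^2)$ can be reached, and whether the auxiliary coordinates can be removed, so that the sampler uses one qubit per edge.

## A Useful technical results

For a polynomial $p(x)=xq(x^2)$, write $p[A]=Aq(A^*A)$. For $p(x)=q(x^2)$, write $p[A]=q(A^*A)$.

**Theorem A.1** (Gilyén et al., 2019, Corollary 18, Lemmas 22 and 25, Theorems 30 and 41; Haah, 2019). *Let $p$ be an even or odd real polynomial of degree $d$, with $|p|\le1$ on $[-1,1]$.*

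*(a) Let $A$ be a submatrix of a unitary $U$. Then $p[A]$ is a submatrix of the average of two products, each interleaving $d$ factors $U$ or $U^*$ with diagonal unitaries. The phases can be computed to error $\eta$ in time polynomial in $d$ and $\log(1/\eta)$.*

*(b) For contractions $A$ and $A'$, we have $\|p[A]-p[A']\|\le4d\sqrt{\|A-A'\|}$.*

*(c) Let $\gamma,\eta\in(0,1/2)$ and $\alpha\ge1$. There are odd polynomials of this kind within $\eta$ of, respectively, $1$ on $[\gamma,1]$, $\gamma/(2x)$ on $[\gamma,1]$, and $\alpha x$ on $[0,(1-\gamma)/\alpha]$. Their degrees and construction times are polynomial in $\alpha$, $1/\gamma$ and $\log(1/\eta)$.*

**Theorem A.2** (Matrix Chernoff bound; Tropp, 2012). *Let $z\in\mathbb C^k$ be random, with $\mathbb Ezz^*=\Sigma$ and $z^*\Sigma^+z\le\rho$ almost surely. Let $Z$ have $q$ independent rows distributed as $z^*/\sqrt q$. For $\delta,\eta\in(0,1/2)$, a number $q=O(\rho\,\delta^{-2}\log(k/\eta))$ of rows ensures $Z\approx_\delta\Sigma^{1/2}$ with probability at least $1-\eta$.*

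We use this with $\eta=2^{-10\ell}$.

**Theorem A.3** (Saranurak and Wang, 2019, Theorem 1.2). *There are a constant $c\in(0,1]$ and a randomized algorithm with the following guarantee. Given a loopless multigraph with $m\ge2$ edges, it runs in time $m(\log m)^{O(1)}$. With probability at least $1-1/m$, it returns vertex-disjoint connected subgraphs of conductance at least $c/\log_2^3m$ that contain at least half of the edges.*

The version for multigraphs follows from the one for simple graphs. Subdivide every edge, and keep an edge when its midpoint and both endpoints fall in the same cluster. Suppressing midpoints and deleting pendant ones does not decrease the conductance.

**Theorem A.4** (Saff, Schönhage and Varga, 1976; see Sachdeva and Vishnoi, 2014). *For every $d\ge1$ there is a real polynomial $q_d$ of degree at most $d$, computable in time $d^{O(1)}$, such that*

$$
\sup_{x\ge0}\big|e^{-x}-q_d\big((1+x/d)^{-1}\big)\big|=O(d2^{-d}).
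$$
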